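# Thompson Sampling with Retained Samples is Optimal Beyond Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose Retained-Sample Thompson Sampling (R-TS). It keeps the posterior samples of an arm until that arm is next observed, acts on the most favorable sample it holds, and adds a few new samples per round in cyclic order. The posteriors are exact, and the horizon need not be known.

Consider any monotone and smooth combinatorial bandit with $K$ arms and at most $m$ expected observations per round. We prove that R-TS has regret $O(\sqrt{mKT})$, with no logarithmic factor and with any approximation oracle. It draws at most $2m$ samples per round in expectation. On matroids, including the classical $K$-armed problem, it is also asymptotically optimal.

In tabular reinforcement learning, the same rule with the standard Dirichlet posterior has frequentist regret $\widetilde O(\sqrt{H^3SAT}+H^3S^2A)$. Ordinary posterior sampling with that prior can have linear regret for exponentially many episodes. The analysis never requires several arms to be optimistic at once, because retention makes the underestimation of each arm small under every observation schedule.

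## 1. Introduction

In a multi-armed bandit, an agent repeatedly chooses one of $K$ arms with unknown means $\mu_1,\dots,\mu_K$ and observes a reward from that arm. Its regret $R_\mu(T)$ is the expected reward lost over $T$ rounds relative to the best mean $\mu^*$. An algorithm is *minimax optimal* if $R_\mu(T)=O(\sqrt{KT})$ on all instances. It is *asymptotically optimal* if it attains the lower bound of Lai & Robbins (1985):

$$\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i:\mu_i<\mu^*}\frac{\mu^*-\mu_i}{\mathrm{kl}(\mu_i,\mu^*)}.\tag{1.1}$$

Thompson Sampling (TS) draws every mean from its posterior in every round and acts as if the draws were correct (Thompson, 1933). Its worst-case regret can exceed the minimax rate by a factor $\sqrt{\log K}$ (Agrawal & Goyal, 2017). Jin et al. (2023) removed this factor with $\epsilon$-TS, which samples each arm with probability $\epsilon=1/K$ and otherwise uses its empirical mean. Thus a few samples from an unmodified posterior suffice for both kinds of optimality.

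In many applications, the value of a decision depends on many unknown parameters, as it does for a path, a ranked list or a policy. We ask whether a few samples from an unmodified posterior still suffice.

**Theoretical Analyses of Thompson Sampling.** Frequentist analyses of TS bound the waiting time until the optimal decision receives an optimistic sample. When that decision involves $m$ parameters, the wait can be exponential in $m$.

For combinatorial bandits, Zhang & Combes (2021) show that this causes exponentially large regret. Wang & Chen (2018) show that TS can also have linear regret when the offline problem is solved approximately. The bound of Jin et al. (2024) for a multi-agent version of $\epsilon$-TS contains a factor exponential in the number of groups. Zhang & Combes (2024) obtain polynomial regret by sampling from a Gaussian with enlarged variance.

For Markov decision processes (MDPs), posterior sampling (PSRL; Osband et al., 2013) has near-optimal *Bayesian* regret (Goo & Hong, 2026). Its known frequentist counterparts alter the posterior. For example, Tiapkin et al. (2022) obtain $\widetilde O(\sqrt{H^3SAT}+H^3S^2A)$ by inflating the posterior and adding fictitious transitions to a maximally rewarding state.

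**Our Approach.** We leave the posterior alone and change when samples are discarded. R-TS discards the samples of an arm only when that arm is observed. Favorable samples for different arms can then arrive at different times and still be used together.

Our contributions are the following.

- For monotone combinatorial bandits with probabilistically triggered arms, R-TS has regret $O(\sqrt{mKT})$ and $O(mK\log T/\Delta)$, where $\Delta$ is the smallest gap. Both orders are optimal. The bounds allow any approximation oracle and arbitrary dependence between arms within a round.
- On matroids, R-TS also attains the optimal asymptotic constant. For the $K$-armed problem it uses at most two samples per round.
- For episodic MDPs, R-TS has near-minimax frequentist regret. To our knowledge, this is the first such bound for an algorithm that explores only through samples from the standard Dirichlet posterior. We also show that PSRL with the same prior has no such guarantee.

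**Notations.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The divergence between the distributions with means $x$ and $y$ is $\mathrm{kl}(x,y)$. It is extended in $x$ as the Cramér transform of the distribution with mean $y$. The positive constants $C$ and $c$ may change from line to line.

### 1.1. Additional Related Work

Taking the best of several posterior samples is used by Agrawal & Jia (2017) and Tiapkin et al. (2022). The closest algorithmic idea is due to Hu et al. (2024), who reuse the largest of an arm's Gaussian samples between posterior updates to save computation in $K$-armed bandits. Gore & Kalyanakrishnan (2026) study the limits of index rules that are not updated synchronously. Our contribution is to show that retention, with a small steady supply of exact samples, gives optimal regret in structured problems.

For triggered arms, the confidence-bound algorithm of Wang & Chen (2017) has regret $O(\sqrt{mKT\log T})$. For linear rewards, mirror descent attains $O(\sqrt{mKT})$ by optimizing over the convex hull of the actions (Audibert et al., 2014). Ye et al. (2025) remove the factor $\log T$ with an index of MOSS type. Asymptotically optimal algorithms are known for multiple plays (Komiyama et al., 2015) and for matroids (Talebi & Proutiere, 2016).

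In MDPs, near-minimax regret is attained by explicit bonuses (Azar et al., 2017), by calibrated noise (Xiong et al., 2022) and by ensembles (Cassel & Rosenberg, 2026). Zamir et al. (2026) address the remaining logarithmic gap, which we do not try to close.

## 2. Retained-Sample Thompson Sampling

### 2.1. The Proposed Algorithm

There are $K$ arms with means in an interval $J$. Their distributions and independent priors follow one row of Table 1. Constants in our bandit results are universal for the first two rows. For the third row, they depend only on the family, $J$ and the prior.

*Table 1. Models. Here $\hat\mu_n$ is the average of the first $n$ observations of an arm.*

| Outcomes | $J$ | Prior on the mean | Posterior $\Pi_n$ |
|---|---|---|---|
| Bernoulli | $[0,1]$ | Uniform | $\mathrm{Beta}(1+n\hat\mu_n,\,1+n-n\hat\mu_n)$ |
| Gaussian, variance 1 | $\mathbb R$ | Flat | $\mathcal N(\hat\mu_n,1/n)$ |
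| Any natural one-parameter exponential family, such as Poisson or Gamma | Compact interval in the interior of the mean range | Any density on $J$ bounded away from $0$ and $\infty$ | Bayes' rule |

In round $t$, the agent chooses $A_t$ from a finite action set and observes the outcomes of a random set $O_t\subseteq[K]$. Given the past and $A_t=a$, arm $i$ belongs to $O_t$ with probability $p_i(a)$. Given also that $i\in O_t$, its outcome has the distribution with mean $\mu_i$. The agent knows an integer $m\le K$ such that $\sum_i p_i(a)\le m$ for all $a$.

The expected reward is $r(a,\mu)$. We assume that, for every action $a$ and every $\theta\in J^K$,

$$-\sum_i p_i(a)(\mu_i-\theta_i)_+\;\le\; r(a,\theta)-r(a,\mu)\;\le\;\sum_i p_i(a)(\theta_i-\mu_i)_+ .\tag{2.1}$$

This follows from the monotonicity and smoothness conditions of Wang & Chen (2017), after dividing $r$ by their smoothness constant. Examples include linear semi-bandits, cascading bandits and influence maximization.

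For some $\alpha\in(0,1]$, an oracle maps each $\theta$ to an action whose reward under $\theta$ is at least $\alpha\max_a r(a,\theta)$. Let $a^*$ maximize $r(\cdot,\mu)$, and define

$$R_\mu(T)=\mathbb E\sum_{t=1}^T\big[\alpha\, r(a^*,\mu)-r(A_t,\mu)\big].$$

**Algorithm 1** Retained-Sample Thompson Sampling

1. Split the arms into $w=\lceil K/m\rceil$ groups of size at most $m$, numbered modulo $w$.
2. If $J$ is bounded, set $\theta_i(1)=\max J$. In the Gaussian model, start with one observation of each arm and draw $\theta_i(1)$ from its posterior.
3. For $t=1,2,\dots$, play the oracle's action for $\theta(t)$. Then update each arm $i$:
   - If $i\in O_t$, update its posterior and let $\theta_i(t+1)$ be a new sample.
   - Otherwise, if $i$ is in group $t\bmod w$, draw a sample $\theta'$ and set $\theta_i(t+1)=\max\{\theta_i(t),\theta'\}$.
   - Otherwise, set $\theta_i(t+1)=\theta_i(t)$.

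The initial Gaussian observations make the posterior proper and are not counted in the regret. For the $K$-armed problem, $m=1$, and a heap implements each round in $O(\log K)$ time.

### 2.2. Minimax and Asymptotic Optimality

**Theorem 2.1.** *Let $\Delta$ be the smallest positive value of $\alpha r(a^*,\mu)-r(a,\mu)$, with $\Delta=\infty$ if there is none. For every $T\ge w$, Algorithm 1 satisfies*

$$R_\mu(T)\le C\min\Big\{\sqrt{mKT},\ \frac{mK\log(eT)}{\Delta}\Big\}.$$

In a *matroid bandit*, the actions are the bases of a loopless matroid of rank $m$. The reward is $r(a,\theta)=\sum_{i\in a}\theta_i$, the observed set is $O_t=A_t$, and $\alpha=1$. For $i\notin a^*$, let $C_i$ be the unique circuit in $a^*\cup\{i\}$, and put $\nu_i=\min_{j\in C_i\setminus\{i\}}\mu_j$.

**Theorem 2.2.** *In a matroid bandit with a unique optimal basis and means in the interior of $J$, Algorithm 1 satisfies*

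$$\limsup_{T\to\infty}\frac{R_\mu(T)}{\log T}\le\sum_{i\notin a^*}\frac{\nu_i-\mu_i}{\mathrm{kl}(\mu_i,\nu_i)}.$$

**Remark 2.3** (Optimality). Both bounds in Theorem 2.1 match the lower bounds of Kveton et al. (2015) for Bernoulli semi-bandits with $K\ge 2m$. Those lower bounds use dependent outcomes. Under independence, a better dependence on $m$ is possible in the logarithmic bound. Theorem 2.2 matches the lower bound of Talebi & Proutiere (2016), and it reduces to (1.1) when $m=1$.

### 2.3. Episodic Reinforcement Learning

Consider an MDP with $S$ states, $A$ actions and $H$ steps per episode. The rewards $r_h(s,a)\in[0,1]$ are known. Each triple $i=(h,s,a)$ has an unknown transition distribution $P_i$, on which we place an independent $\mathrm{Dirichlet}(1/S,\dots,1/S)$ prior.

We write $pf=\sum_s p(s)f(s)$. If episode $t$ starts at $s_1^t$ and uses policy $\pi_t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^T\big[V_1^*(s_1^t)-V_1^{\pi_t}(s_1^t)\big].$$

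The most favorable transition sample depends on the value function. Each triple therefore retains a pool $\mathcal P_i$ of samples.

**Algorithm 2** R-TS for episodic MDPs

1. Put one prior sample in each pool.
2. In episode $t$, set $V_{t,H+1}=0$ and compute
$$V_{t,h}(s)=\max_a\Big\{r_h(s,a)+\max_{p\in\mathcal P_{(h,s,a)}}pV_{t,h+1}\Big\}.$$
3. Play a maximizing policy $\pi_t$.
4. For each visited triple, update the posterior and replace the pool by one new sample.
5. For each other triple with $a\equiv t\pmod A$, add one posterior sample to the pool. Continue with the next episode.

**Theorem 2.4.** *Let $L=\log(8SAHT)$. There is a universal constant $C$ such that, for every MDP and every $T$, Algorithm 2 satisfies*

$$R(T)\le C\big(L^3\sqrt{H^3SAT}+L^6H^3S^2A\big).$$

The first term matches the $\Omega(\sqrt{H^3SAT})$ lower bound of Domingues et al. (2021) up to logarithms. PSRL replaces every pool by one new sample in every episode. The next result, an analogue of the example of Zhang & Combes (2021), shows what this costs.

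**Proposition 2.5.** *For every $H\ge3$, there is an MDP with $S=A=2$ on which PSRL with the same prior has $R(T)\ge T/4$ for all $T\le\frac14(4/3)^{H-2}$. For any $\epsilon$, this remains true if each sample is independently replaced by the posterior mean with probability $1-\epsilon$.*

**Remark 2.6** (Computation). Algorithm 2 draws at most $(S+1)H$ transition vectors per episode, compared with $SAH$ for PSRL. Its pools can grow, so planning in episode $t$ takes $O(S^2H(A+t))$ time. It is a polynomial-time algorithm, but we do not claim that it is faster than PSRL.

## 3. Proof of the Regret Bounds for Bandits

The oracle guarantee and (2.1) give

$$\alpha r(a^*,\mu)-r(A_t,\mu)\le\sum_i p_i(a^*)(\mu_i-\theta_i(t))_++\sum_i p_i(A_t)(\theta_i(t)-\mu_i)_+ .\tag{3.1}$$

Hence

$$R_\mu(T)\le\underbrace{\sum_i p_i(a^*)\,\mathbb E\sum_{t\le T}(\mu_i-\theta_i(t))_+}_{I_1}+\underbrace{\sum_i\mathbb E\sum_{t\le T:\,i\in O_t}(\theta_i(t)-\mu_i)_+}_{I_2}.\tag{3.2}$$

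This type of decomposition is familiar from MOSS (Audibert & Bubeck, 2009). For ordinary TS, $I_1$ can be linear in $T$, because an unobserved arm keeps receiving low samples.

We analyze one arm at a time and omit its index. Its *count* is the number of its observations so far. Generate the agent's randomness in advance and condition on it. The successive observations of the arm, padded with independent ones if necessary, are then i.i.d. We may therefore use an array $(\theta_{n,j})_{n,j\ge1}$ whose entries, given these observations, are independent with $\theta_{n,j}\sim\Pi_n$. The $j$-th sample drawn at count $n$ is $\theta_{n,j}$.

The arm receives at most one sample per round and at least one in any $w$ consecutive rounds. The bounds in Sections 3.1 and 3.2 use nothing else about the schedule.

Let $\tilde\mu_n$ be the projection of $\hat\mu_n$ onto $J$, and define

$$\ell_n(x)=n\big[\mathrm{kl}(\hat\mu_n,x)-\mathrm{kl}(\hat\mu_n,\tilde\mu_n)\big],\qquad x\in J.$$

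The likelihood is proportional to $e^{-\ell_n}$. By (B.1), $\ell_n$ increases as $x$ moves away from $\tilde\mu_n$, and

$$n\,\mathrm{kl}(\tilde\mu_n,x)\le\ell_n(x)\le n\,\mathrm{kl}(\hat\mu_n,x).\tag{3.3}$$

The following elementary facts are verified in Appendix A.1.

**Lemma 3.1.** *For each model in Table 1, there is $\kappa\ge1$ such that, for all $n\ge1$ and $x,y\in J$:*

- *(P1) $\mathrm{kl}(x,y)\ge(x-y)^2/\kappa$.*
- *(P2) The density of $\Pi_n$ at $x$ is at least $\kappa^{-1}\sqrt n\,e^{-\ell_n(x)}$.*
- *(P3) $\Pi_n([x,\infty))\le\kappa e^{-\ell_n(x)}$ if $x\ge\tilde\mu_n$, and $\Pi_n((-\infty,x])\le\kappa e^{-\ell_n(x)}$ if $x\le\tilde\mu_n$.*

Throughout this section, $M=T/w\ge1$. Note that $K\le mw\le 2K$.

### 3.1. Bounding Term $I_1$

For $\delta>0$, define

$$G_n=\Pi_n([\mu-\delta,\infty)),\qquad \Lambda_n=n\,\mathrm{kl}(\hat\mu_n,\mu)\mathbb 1\{\hat\mu_n<\mu\},\qquad a_n=1+\frac1{\delta\sqrt n}.$$

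**Lemma 3.2.** *For every $n\ge1$, we have $\mathbb E[1/G_n]<\infty$ and*

$$1/G_n-1\le C a_n\exp(\Lambda_n-cn\delta^2).$$

We prove this lemma in Section 3.4. It controls the number of rounds with a low index,

$$N^-(\delta)=\#\{t\le T:\theta(t)<\mu-\delta\}.$$

**Lemma 3.3.** *For every $\delta>0$:*

- *(a) $\mathbb EN^-(\delta)\le Cw\,\delta^{-2}\log(eT)$.*
- *(b) $\mathbb EN^-(\delta)\le Cw\,M^{1/3}\delta^{-4/3}$.*
- *(c) $\mathbb EN^-(\delta)=o(\log T)$ when the instance and $\delta$ are fixed.*

*Proof.* Let $Y_n$ be the number of entries in row $n$ before the first one that is at least $\mu-\delta$. Given the observations, $Y_n$ has mean $1/G_n-1$. Once that entry is drawn, the index stays at least $\mu-\delta$ until the count changes. There is no underestimation at count zero. Thus

$$N^-(\delta)\le w\min\Big\{M,\sum_{n\ge1}Y_n\Big\}.\tag{3.4}$$

(a) By Lemma B.1, $\mathbb P(e^{\Lambda_n}\ge z)\le1/z$. Put $x_n=Ca_ne^{-cn\delta^2}$ with $C\ge1$. Lemma 3.2 and conditional Jensen's inequality give

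$$\mathbb E\min\{T,Y_n\}\le\int_0^T\min\{1,x_n/z\}\,dz\le C'a_ne^{-cn\delta^2/2}\log(eT).\tag{3.5}$$

Comparison with an integral gives $\sum_n a_ne^{-cn\delta^2/2}\le C\delta^{-2}$, which proves (a).

(b) Let $n_k=(4/3)^k$ for $k\ge0$, and let $\mathcal I_k$ be the set of integers in $[n_k,n_{k+1})$. Put $Z_k=\max_{n\in\mathcal I_k}e^{\Lambda_n}$, ignoring empty blocks. Lemma B.1 gives $\mathbb P(Z_k\ge z)\le z^{-3/4}$, so $\mathbb EZ_k^{2/3}\le9$.

With $u_k=n_k\delta^2$, we have $\sum_{n\in\mathcal I_k}a_n\le C\delta^{-2}(u_k+\sqrt{u_k})$. Use $\min\{M,x\}\le M^{1/3}x^{2/3}$, conditional Jensen's inequality and Lemma 3.2 to obtain

$$\mathbb E\min\Big\{M,\sum_{n\in\mathcal I_k}Y_n\Big\}\le CM^{1/3}\delta^{-4/3}\big[(u_k+\sqrt{u_k})e^{-cu_k}\big]^{2/3}.$$

Since $(u_k)$ is geometric, the sum of the last factor over $k$ is bounded uniformly in $\delta$. Now apply (3.4).

(c) Fix $n_0$. The terms with $n\le n_0$ in (3.4) have finite expectations that do not depend on $T$. Applying (3.5) to the other terms gives

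$$\limsup_{T\to\infty}\frac{\mathbb EN^-(\delta)}{\log T}\le Cw\sum_{n>n_0}a_ne^{-cn\delta^2/2}.$$

Let $n_0\to\infty$. ∎

Part (b) yields

$$\mathbb E\sum_{t\le T}(\mu-\theta(t))_+=\int_0^\infty\mathbb EN^-(\delta)\,d\delta\le\frac T{\sqrt M}+CwM^{1/3}\int_{M^{-1/2}}^\infty\delta^{-4/3}d\delta\le C\sqrt{wT}.$$

Since $\sum_i p_i(a^*)\le m$, we conclude that

$$I_1\le Cm\sqrt{wT}\le C\sqrt{mKT}.\tag{3.6}$$

### 3.2. Bounding Term $I_2$

Let $D$ be the number of samples drawn for the arm before round $T$ is played. Let $N^+(\delta)$ count the rounds $t\le T$ in which the arm is observed and $\theta(t)\ge\mu+\delta$.

**Lemma 3.4.** *The following bounds hold.*

- *(a) $\mathbb E\sum_{t\le T:\,i\in O_t}(\theta(t)-\mu)_+\le\mathbb ED/\sqrt M+C\sqrt M$.*
- *(b) $\mathbb EN^+(\delta)\le C\delta^{-2}\log(eT)$ for every $\delta>0$.*
- *(c) If $\mu$ and $\mu+\delta$ are interior to $J$, then $\limsup_T\mathbb EN^+(\delta)/\log T\le1/\mathrm{kl}(\mu,\mu+\delta)$.*

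*Proof.* Split according to whether $\tilde\mu_n\ge\mu+x/2$. Lemma B.1, (P1), (P3) and (3.3) then give

$$\mathbb P(\theta_{n,j}\ge\mu+x)\le Ce^{-cnx^2},\qquad x>0.\tag{3.7}$$

The arm is observed at most once at each count. Count zero occurs only when $J$ is bounded. It adds at most $|J|$ in (a), and at most $\mathbb 1\{\delta\le|J|\}$ in (b) and (c). These terms are absorbed by the bounds.

(a) Define $\xi_n=\sup_{j\ge1}(\theta_{n,j}-\mu-j/\sqrt M)_+$. If the arm is observed after $k$ samples at count $n$, then $(\theta(t)-\mu)_+\le k/\sqrt M+\xi_n$. The sum in (a) over positive counts is therefore at most $D/\sqrt M+\sum_n\xi_n$. By (3.7),

$$\mathbb P(\xi_n>x)\le Ce^{-cnx^2}\sum_{j\ge1}e^{-cnj^2/M}\le Ce^{-cnx^2}\sqrt{M/n}\;e^{-cn/(2M)}.$$

A probability is at most its square root. Integrating over $x$ thus gives $\mathbb E\xi_n\le CM^{1/4}n^{-3/4}e^{-cn/(4M)}$, whose sum over $n$ is at most $C\sqrt M$.

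(b) At most $T$ entries of each row are used. By (3.7), the positive counts contribute at most

$$\sum_{n\ge1}\min\{1,CTe^{-cn\delta^2}\}\le C\delta^{-2}\log(eT).$$

(c) For $0<\eta<\delta$, (P3) bounds the contribution of count $n$ by

$$\mathbb P(\hat\mu_n>\mu+\eta)+\min\{1,\kappa Te^{-n\,\mathrm{kl}(\mu+\eta,\mu+\delta)}\}.$$

The sum over $n$ is at most $\log T/\mathrm{kl}(\mu+\eta,\mu+\delta)+O(1)$. Let $\eta\to0$. ∎

The expected number of samples over all arms is at most $K+2mT\le3mT$. Hence

$$I_2\le\frac{3mT}{\sqrt M}+CK\sqrt M\le C\sqrt{mKT}.\tag{3.8}$$

**Proof of Theorem 2.1.** The first bound follows from (3.2), (3.6) and (3.8).

For the second bound, we may assume $\Delta<\infty$. Put $\delta=\Delta/(4m)$. Subtracting $\delta$ inside every positive part in (3.1) lowers the right side by at most $2m\delta=\Delta/2$. If the left side is positive, it is at least $\Delta$. It is therefore always at most twice the lowered right side. Lemmas 3.3(a) and 3.4(b) give

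$$R_\mu(T)\le2\sum_i\int_\delta^\infty\big[p_i(a^*)\mathbb EN_i^-(x)+\mathbb EN_i^+(x)\big]dx\le\frac{C(mw+K)\log(eT)}{\delta}.$$

This is the claimed bound. ∎

### 3.3. Proof of Asymptotic Optimality

Uniqueness of $a^*$ implies $\nu_i>\mu_i$ for $i\notin a^*$. Fix $\eta>0$ so small that $\nu_i-\eta>\mu_i$ and $\nu_i+2\eta$ is interior to $J$ for all such $i$.

Call a round *regular* if $\theta_j(t)\ge\mu_j-\eta$ for all $j\in a^*$. By Lemma 3.3(c), the expected number of other rounds is $o(\log T)$.

The basis $A_t$ maximizes the sampled weight, and $|A_t\setminus a^*|=|a^*\setminus A_t|$. In a regular round, it follows that

$$r(a^*,\mu)-r(A_t,\mu)\le\sum_{i\in A_t\setminus a^*}(\theta_i(t)-\mu_i+\eta).\tag{3.9}$$

A maximum-weight basis never contains the strictly lightest element of a circuit. Applied to $C_i$, this shows that each $i\in A_t\setminus a^*$ has $\theta_i(t)\ge\nu_i-\eta$ in a regular round. By Lemma 3.4(c), the expected number of regular rounds that play $i$ is at most

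$$(1+o(1))\frac{\log T}{\mathrm{kl}(\mu_i,\nu_i-\eta)}.\tag{3.10}$$

In particular, the expected number of rounds with $A_t\ne a^*$ is $O(\log T)$.

We next show that an arm $i\notin a^*$ is played with $\theta_i(t)>\nu_i+2\eta$ only $o(\log T)$ times in expectation.

Let $W$ count all rounds with $\theta_i(t)>\nu_i+\eta$. Choose $j\in C_i\setminus\{i\}$ with $\mu_j=\nu_i$. If $A_t=a^*$ in a round counted by $W$, exchanging $j$ for $i$ shows that $\theta_j(t)\ge\theta_i(t)>\mu_j+\eta$. Arm $j$ is observed in that round. Lemma 3.4(b) therefore gives $\mathbb EW=O(\log T)$.

In row $n$ of arm $i$, let $j_1(n)\le j_2(n)$ be the first positions whose entries exceed $\nu_i+\eta$ and $\nu_i+2\eta$, respectively. Given the observations, the probability that $j_2(n)-j_1(n)\le n$ is at most

$$(n+1)\frac{\Pi_n((\nu_i+2\eta,\infty))}{\Pi_n((\nu_i+\eta,\infty))}.$$

Suppose that $\hat\mu_n\le\nu_i$. Apply (P3) to the numerator, and apply (P2) on $[\nu_i+\eta,\nu_i+3\eta/2]$ to the denominator. By (B.1), the ratio is at most

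$$C_\eta\exp\{-n\,\mathrm{kl}(\nu_i+3\eta/2,\nu_i+2\eta)\}.$$

The event $\hat\mu_n>\nu_i$ also has exponentially small probability. Thus the expected number of counts with $j_2(n)-j_1(n)\le n$ is finite.

At any other count $n$, playing $i$ with an index above $\nu_i+2\eta$ requires at least $n$ rounds at that count that are counted by $W$. For every $n_0\ge1$, there are at most $1+n_0+W/n_0$ such plays. Taking $n_0=\lceil\sqrt{\log T}\rceil$ proves the claim.

Regret per round is bounded on a fixed instance. Outside $o(\log T)$ rounds in expectation, (3.9) holds and each of its summands is at most $\nu_i-\mu_i+3\eta$. Combine this with (3.10) and let $\eta\to0$. This proves Theorem 2.2. ∎

### 3.4. Proof of Lemma 3.2

We use the idea of Jin et al. (2023): integrate the posterior density over a short interval below the true mean. We may assume $\mu-\delta>\inf J$, since otherwise $G_n=1$. Put $h=\min\{\delta/4,n^{-1/2}\}$, so that $1/(h\sqrt n)\le4a_n$.

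*Case 1: $\tilde\mu_n\ge\mu-\delta/2$.* If $\ell_n(\tilde\mu_n-h)\ge\log(2\kappa)$, then (P3) gives $G_n\ge1/2$. Otherwise, integrating (P2) over $[\tilde\mu_n-h,\tilde\mu_n]$ gives $G_n\ge h\sqrt n/(2\kappa^2)$. In both cases, $1/G_n\le Ca_n$. Also $1-G_n\le\kappa e^{-n\delta^2/(4\kappa)}$ by (P3), (3.3) and (P1). Multiplying these bounds proves the inequality.

*Case 2: $\tilde\mu_n<\mu-\delta/2$.* Then $\hat\mu_n<\mu-\delta/2$ as well. For $x\in[\mu-\delta/2,\mu-\delta/4]$, (3.3), (B.1) and (P1) give

$$\ell_n(x)\le n\,\mathrm{kl}(\hat\mu_n,\mu-\delta/4)\le\Lambda_n-\frac{n\delta^2}{16\kappa}.\tag{3.11}$$

Integrating (P2) over a subinterval of length $h$ proves the inequality.

It remains to check integrability in Case 2. Let $\mathcal L$ be the likelihood. For a proper prior $\Pi_0$, monotonicity of $\mathcal L$ on $[\mu-\delta/2,\mu]$ gives

$$\frac1{G_n}\le\frac1{\Pi_0([\mu-\delta/2,\mu])}\cdot\frac{\int\mathcal L\,d\Pi_0}{\mathcal L(\mu)}.$$

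The last ratio has expectation at most one.

In the Gaussian model, put $x=\mu-\hat\mu_n>0$. The first inequality in (3.11) gives $1/G_n\le Ca_ne^{n(x-\delta/4)^2/2}$. This is integrable against $e^{-nx^2/2}\,dx$ on $(0,\infty)$. ∎

## 4. Proof of the Regret Bound for MDPs

For a triple $i=(h,s,a)$, put

$$v_i=V^*_{h+1},\qquad\mu_i=P_iv_i,\qquad\sigma_i^2=\mathrm{Var}_{P_i}(v_i).$$

Let $n_i(t)$ be its number of visits before episode $t$. As in Section 3, let $p_{i,n,j}$ be its $j$-th posterior sample at count $n$. Only the entries with $0\le n<T$ and $j\le T$ are used.

The next two lemmas are proved in Appendix A.

**Lemma 4.1.** *There are a universal constant $C_0\ge1$ and an event $\mathcal E$ of probability at least $1-1/T$ on which*

$$|(p_{i,n,j}-P_i)f|\le C_0\Big(\sqrt{\frac{\mathrm{Var}_{P_i}(f)L}{n+1}}+\frac{\|f\|_\infty L}{n+1}\Big).$$

*This holds for all $i$, all $n<T$ and $j\le T$, and each $f$ among $v_i$, $(v_i-\mu_i)^2$ and the indicators of single states.*

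Define

$$b_{i,n}=C_0\Big(\sigma_i\sqrt{\frac L{n+1}}+\frac{HL}{n+1}\Big).$$

Call the count $n$ *large* for $i$ if $n\sigma_i^2\ge C_1H^2L$, and *small* otherwise. Here $C_1$ is a sufficiently large universal constant. Then

$$b_{i,n}\le\frac{CHL}{n+1}\ \text{ for small }n,\qquad b_{i,n}\le C\sigma_i\sqrt{\frac Ln}\le\frac{C\sigma_i^2}{H}\ \text{ for large }n.\tag{4.1}$$

Let $Y_{i,n}(\delta)$ be the number of samples in row $n$ before the first one with $p_{i,n,j}v_i\ge\mu_i-\delta$.

**Lemma 4.2.** *For $0\le n<T$ and $H/T\le\delta\le H$,*

$$\mathbb E\min\{T,Y_{i,n}(\delta)\}\le CS_{i,n}L^4\Big(1+\frac H{(n+1)\delta}\Big),$$

*where $S_{i,n}=S$ for small $n$ and $S_{i,n}=1$ for large $n$.*

The factor $S$ reflects the prior weight $1/S$ on the best next state. Its absence at large counts keeps it out of the leading regret term.

### 4.1. Reduction to Underestimation

Define $D_t=\max_{h,s}(V_h^*(s)-V_{t,h}(s))_+$ and $g_h=V_{t,h}-V_h^{\pi_t}$. All value functions lie in $[0,H]$. Since $V^{\pi_t}_h\le V_h^*$, we have $g_h\ge-D_t$ and

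$$|V_{t,h}-V_h^*|\le g_h+2D_t.\tag{4.2}$$

We follow the recursion of Azar et al. (2017), with (4.2) in place of optimism. On $\mathcal E$, Lemma 4.1 for indicators and the arithmetic–geometric mean inequality give

$$|(p_{i,n,j}-P_i)f|\le\frac1HP_i|f|+\frac{CSH^2L}{n+1}\qquad\text{whenever }\|f\|_\infty\le H.\tag{4.3}$$

Let $i=(h,s,\pi_{t,h}(s))$, and let $p$ be its maximizing sample. Then

$$g_h(s)=P_ig_{h+1}+(p-P_i)v_i+(p-P_i)(V_{t,h+1}-V^*_{h+1}).$$

Put $\beta_i(t)=b_{i,n_i(t)}+CSH^2L/(n_i(t)+1)$. On $\mathcal E$, (4.2) and (4.3) imply

$$g_h(s)\le(1+1/H)P_ig_{h+1}+2D_t/H+\beta_i(t).$$

Unroll this inequality, and use $V_1^*-V_1^{\pi_t}\le D_t+g_1$. With $i_{t,h}$ denoting the triple visited at step $h$ of episode $t$, we obtain

$$R(T)\le H+C\,\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_tD_t\Big]+C\,\mathbb E\sum_{t,h}\beta_{i_{t,h}}(t).\tag{4.4}$$

Along a true trajectory, the differences $V_h^*(s_h)-P_{i_{t,h}}V^*_{h+1}$ are nonnegative, and their expectations telescope to at most $H$. Lemma B.3 therefore gives $\mathbb E\sum_{t,h}\sigma_{i_{t,h}}^2\le2H^2T$. Also,

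$$\sum_{t,h}\frac1{n_{i_{t,h}}(t)+1}\le SAH\cdot L.$$

By Cauchy–Schwarz, the last term in (4.4) is at most

$$C\big(L\sqrt{H^3SAT}+L^2H^3S^2A\big).\tag{4.5}$$

### 4.2. Bounding the Underestimation

Fix an optimal policy $\pi^*$, and let $\mathcal I^*$ be the set of its $SH$ triples. For $i\in\mathcal I^*$, let $q_i$ maximize $pv_i$ over the pool in episode $t$. Put $d_i(t)=(\mu_i-q_iv_i)_+$, and define

$$X_t=\sum_{i\in\mathcal I^*:\ n_i(t)\text{ small}}d_i(t),\qquad Z_t=\sum_{i\in\mathcal I^*:\ n_i(t)\text{ large}}\frac{d_i(t)^2}{\sigma_i^2}.$$

**Lemma 4.3.** *On $\mathcal E$, we have $D_t\le2X_t+4H\sqrt{Z_t}+4HZ_t$.*

*Proof.* Fix a starting step $h_0$ and state $s_0$. Consider the auxiliary chain that follows $\pi^*$ and moves according to the samples $q_i$. Write $i_h$ for its triples and $\mathbb E_q$ for expectation over this chain. Let $F=\mathbb E_q\sum_{h\ge h_0}d_{i_h}(t)$.

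For $i=(h,s,\pi_h^*(s))$, the planning rule gives

$$V_h^*(s)-V_{t,h}(s)\le d_i(t)+q_i(V^*_{h+1}-V_{t,h+1}).$$

Hence $V^*_{h_0}(s_0)-V_{t,h_0}(s_0)\le F$. Moreover, $V_h^*(s)-q_iv_i\le1+d_i(t)$, so Lemma B.3 gives

$$\mathbb E_q\sum_{h\ge h_0}\mathrm{Var}_{q_{i_h}}(v_{i_h})\le2H(H+F).$$

Suppose the count of $i$ is large. Apply Lemma 4.1 to $v_i$ and to $(v_i-\mu_i)^2$, whose variance is at most $H^2\sigma_i^2$. For $C_1$ large enough,

$$\mathrm{Var}_{q_i}(v_i)=q_i(v_i-\mu_i)^2-(q_iv_i-\mu_i)^2\ge\sigma_i^2/2.$$

The chain visits each triple at most once. Applying Cauchy–Schwarz to the triples with large counts gives

$$F\le X_t+\sqrt{4H(H+F)Z_t}\le X_t+2H\sqrt{Z_t}+F/2+2HZ_t.$$

Rearrange and maximize over the starting point. ∎

**Proof of Theorem 2.4.** Fix $i\in\mathcal I^*$, and let $T_n$ be the number of episodes in which its count is $n$. The triple receives a sample at least once in any $A$ consecutive episodes. Hence at most $A\min\{T,Y_{i,n}(\delta)\}$ episodes with count $n$ have $d_i(t)>\delta$.

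On $\mathcal E$, these episodes also have $d_i(t)\le\min\{b_{i,n},H\}$. Therefore

$$\sum_{t:\,n_i(t)=n}d_i(t)\le\frac{HT_n}T+AW_n,\qquad W_n=\int_{H/T}^{\min\{b_{i,n},H\}}\min\{T,Y_{i,n}(\delta)\}\,d\delta.\tag{4.6}$$

Lemma 4.2 gives

$$\mathbb EW_n\le CS_{i,n}L^4\Big(b_{i,n}+\frac{H\log T}{n+1}\Big)\le CS_{i,n}L^4b_{i,n}.$$

Sum (4.6) over small counts, use (4.1), and then sum over $\mathcal I^*$. This gives

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_tX_t\Big]\le CH^2S^2AL^6.$$

At large counts, use $d_i(t)^2\le b_{i,n}d_i(t)$. By (4.1) and (4.6), triple $i$ contributes to $\mathbb E[\mathbb 1_{\mathcal E}\sum_tZ_t]$ at most

$$C+CAL^4\sum_{n<T:\ n\text{ large}}\frac{b_{i,n}^2}{\sigma_i^2}\le CAL^6.$$

Thus $\mathbb E[\mathbb 1_{\mathcal E}\sum_tZ_t]\le CHSAL^6$. Lemma 4.3 and Cauchy–Schwarz now give

$$\mathbb E\Big[\mathbb 1_{\mathcal E}\sum_tD_t\Big]\le C\big(L^3\sqrt{H^3SAT}+L^6H^2S^2A\big).$$

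Substituting this bound and (4.5) into (4.4) completes the proof. ∎

## 5. Conclusion

Keeping posterior samples until new data arrive lets Thompson Sampling collect optimism one parameter at a time. With exact posteriors, this gives minimax optimal regret for monotone combinatorial bandits, asymptotically optimal regret for matroids, and near-minimax regret for tabular MDPs.

Two questions remain for MDPs. We do not know whether pools of bounded size suffice, or whether the logarithmic factors can be removed. Our results are theoretical, and we have not evaluated R-TS experimentally.

## A. Proof of Supporting Lemmas

### A.1. Proof of Lemma 3.1

If the variance is at most $V$ on $J$, then $\mathrm{kl}(x,y)\ge(x-y)^2/(2V)$. This proves (P1). In the Gaussian model, (P2) and (P3) follow from the normal density and its Chernoff bound.

In the Bernoulli model, let $k=n\hat\mu_n$. The posterior density is

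$$(n+1)\,\mathbb P(\mathrm{Bin}(n,k/n)=k)\,e^{-\ell_n(x)}.$$

The probability in this expression is the largest atom of an integer-valued distribution with variance at most $n/4$. By Chebyshev's inequality it is at least $c/\sqrt n$, which proves (P2). For $x\ge k/n$,

$$\Pi_n([x,1])=\mathbb P(\mathrm{Bin}(n+1,x)\le k)\le\mathbb P(\mathrm{Bin}(n,x)\le k)\le e^{-\ell_n(x)}.$$

The other tail follows by symmetry.

In the third model, (3.3) and (P1) give $\int_Je^{-\ell_n}\le C/\sqrt n$, which proves (P2). For (P3), pass to the natural parameter $z$. The prior density in this parameter is still bounded above and below, and the likelihood $\mathcal L$ is log-concave.

Let $z_0$ and $z_x\ge z_0$ correspond to $\tilde\mu_n$ and $x$. For $u\ge0$ with $z_x+u$ in the support of the prior, log-concavity gives

$$\mathcal L(z_x+u)\le e^{-\ell_n(x)}\mathcal L(z_0+u).$$

Integrate over $u$ and normalize. The lower tail is treated in the same way. ∎

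### A.2. Proof of Lemma 4.1

Fix a triple with observed next states $s_1,\dots,s_n$. Let $E_k\sim\mathrm{Exp}(1)$ and $\Gamma_s\sim\mathrm{Gamma}(1/S,1)$ be independent. A posterior sample has the representation

$$pf=\frac{\sum_{k=1}^nE_kf(s_k)+\sum_s\Gamma_sf(s)}{\sum_{k=1}^nE_k+\sum_s\Gamma_s}.\tag{A.1}$$

Let $g=f-P_if$. The variables $E_kg(s_k)$ are i.i.d. and centered. For $q\ge2$, their $q$-th absolute moments are at most $q!\,\mathrm{Var}_{P_i}(f)\|g\|_\infty^{q-2}$. Also, $\sum_s\Gamma_s$ is standard exponential.

By Bernstein's inequality, except with probability $e^{-4L}$, the numerator for $g$ has absolute value at most

$$C\big(\sqrt{n\,\mathrm{Var}_{P_i}(f)L}+\|f\|_\infty L\big).$$

If $n\ge CL$, the denominator is at least $n/2$, except with probability $e^{-4L}$. If $n<CL$, the claimed bound is trivial for large $C_0$. A union bound over at most $SAH\,T^2(S+2)$ choices proves the lemma. ∎

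### A.3. Proof of Lemma 4.2

We first prove a lower bound for sums of exponential variables. Its exponent is the usual one for Dirichlet boundary crossing (Riou & Honda, 2020; Tiapkin et al., 2022). We need a prefactor that does not depend on the number of terms and requires no extra pseudo-observations.

**Lemma A.1.** *Let $(u_k)$ be finitely many reals with $\max_ku_k>0$, and let $(E_k)$ be independent standard exponentials. Define*

$$\Lambda=\sup_{0\le\lambda<1/\max_ku_k}\ \sum_k\log(1-\lambda u_k).$$

*Then $\mathbb P(\sum_kE_ku_k\ge0)\ge ce^{-\Lambda}/(1+\Lambda)$ for a universal $c>0$.*

*Proof.* A nonzero linear combination of independent exponentials has a log-concave density. If $\sum_ku_k\ge0$, Lemma B.2 therefore gives probability at least $1/e$.

Otherwise, the supremum is attained at an interior point $\lambda>0$. Put $z_k=\lambda u_k/(1-\lambda u_k)>-1$. Stationarity gives $\sum_kz_k=0$. The change of variables $E_k=(1+z_k)E_k'$ gives

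$$\mathbb P\Big(\sum_kE_ku_k\ge0\Big)=e^{-\Lambda}\,\mathbb E\big[e^{-X}\mathbb 1\{X\ge0\}\big],$$

where $X=\sum_kz_kE'_k$ and the $E_k'$ are independent standard exponentials.

The variable $X$ is centered and has variance $\tau^2=\sum_kz_k^2$. Since $z-\log(1+z)\ge z^2/(2+2|z|)$ for $z>-1$,

$$\Lambda=\sum_k\big[z_k-\log(1+z_k)\big]\ge\frac{\tau^2}{2(1+\tau)}.$$

Hence $\tau\le1+4\Lambda$. Lemma B.2 gives $\mathbb P(0\le X\le1)\ge c/(1+\Lambda)$, which proves the claim. ∎

We now prove Lemma 4.2, omitting the index $i$. Let $G$ be the posterior probability that $pv\ge\mu-\delta$. It suffices to bound $\mathbb E\min\{T,1/G\}$. We may assume $S\ge2$ and $\delta<\mu$, since otherwise $G=1$.

Let $s_0$ maximize $v$, and put $u_k=v(s_k)-\mu+\delta/2$ for $0\le k\le n$. Then $|u_k|\le H$ and $u_0=\max_ku_k\ge\delta/2$. Define

$$\phi(\lambda)=\sum_{k=1}^n\log(1-\lambda u_k),\qquad\Lambda^*=\sup_{0\le\lambda<1/u_0}\phi(\lambda).$$

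**Step 1: controlling the exponent.** We claim that

$$\mathbb E\min\{T,e^{\Lambda^*}\}\le CL^2.\tag{A.2}$$

Take the points $\lambda_l=(1-1/L)^l/u_0$ for $l\ge1$, stopping at the first one that is at most $1/(HT)$. There are at most $CL^2$ such points, because $u_0\ge H/(2T)$. At each of them,

$$\mathbb Ee^{\phi(\lambda_l)}=(1-\lambda_l\delta/2)^n\le1.$$

If $\lambda\le1/(HT)$, then $\phi(\lambda)\le1$. Otherwise, some $\lambda_l$ lies in $[(1-1/L)\lambda,\lambda]$. When $\phi(\lambda)\ge0$, concavity and $\phi(0)=0$ give

$$\phi(\lambda_l)\ge(1-1/L)\phi(\lambda)\ge\min\{\log T,\phi(\lambda)\}-1.$$

Thus $\min\{T,e^{\Lambda^*}\}\le e\,(1+\sum_le^{\phi(\lambda_l)})$, which proves (A.2).

**Step 2: arbitrary counts.** Condition on the observations and use (A.1). Define

$$W=\Gamma_{s_0}+\sum_{k=1}^nE_k,\qquad\Gamma'=\sum_{s\ne s_0}\Gamma_s,\qquad\mathcal B=\Big\{\Gamma_{s_0}u_0+\sum_{k=1}^nE_ku_k\ge0\Big\}.$$

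The event $\mathcal B$ depends only on the weights $\Gamma_{s_0},E_1,\dots,E_n$ divided by $W$. It is therefore independent of $(W,\Gamma')$.

Put $x=\delta/(2H)$. On $\mathcal B\cap\{\Gamma'\le xW\}$, we have $pv\ge\mu-\delta$. Since $\Gamma'$ is stochastically smaller than a standard exponential,

$$G\ge\mathbb P(\mathcal B)\big(1-(1+x)^{-n-1/S}\big).\tag{A.3}$$

If $n=0$, then $\mathcal B$ is certain and $G\ge x/(S(1+x))$, as required. If $n\ge1$, the last factor in (A.3) is at least $nx/(1+nx)$.

It remains to bound $\mathbb P(\mathcal B)$. Let $U=(-\sum_{k=1}^nE_ku_k)_+/u_0$ and $G'=\mathbb Ee^{-U}$. With one more standard exponential $E_0$, we have $G'=\mathbb P(\sum_{k=0}^nE_ku_k\ge0)$. Since $\log(1-\lambda u_0)\le0$, Lemma A.1 gives

$$G'\ge\frac{ce^{-\Lambda^*}}{1+\Lambda^*}.$$

Integrating the Gamma density over $[u,u+1]$ gives $\mathbb P(\Gamma_{s_0}\ge u)\ge e^{-u}/(eS(1+u))$. The values $U>\log(2/G')$ contribute at most $G'/2$ to $\mathbb Ee^{-U}$. Therefore

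$$\mathbb P(\mathcal B)\ge\frac{G'}{2eS(1+\log(2/G'))}\ge\frac{ce^{-\Lambda^*}}{S(1+\Lambda^*)^2}.$$

Combine this with (A.3), treating $\Lambda^*>\log T$ separately. We obtain

$$\min\{T,1/G\}\le CSL^2\Big(1+\frac H{n\delta}\Big)\min\{T,e^{\Lambda^*}\}.\tag{A.4}$$

Together with (A.2), this proves the bound with the factor $S$.

**Step 3: large counts.** The function $\psi(u)=u+u^2/(3H)$ is increasing on $[-H,H]$. The variables $\psi(v(s_k)-\mu)$ have mean $\sigma^2/(3H)$, second moment at most $2\sigma^2$, and absolute value at most $2H$. Since $u_k\ge v(s_k)-\mu$, Bernstein's inequality shows that

$$\sum_{k=1}^n\psi(u_k)>0\tag{A.5}$$

fails with probability at most $\exp(-cn\sigma^2/H^2)$. This is at most $1/T$ when $C_1$ is large. The failure event thus contributes at most one to $\mathbb E\min\{T,1/G\}$.

Assume (A.5). Since $\psi\le0$ on $[-H,0]$, some $u_k$ with $k\ge1$ is positive. Moreover,

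$$\phi'\Big(\frac1{2H}\Big)\le-\sum_{k=1}^n\psi(u_k)<0.$$

The maximum of $\phi$ over its nonnegative domain is therefore attained in $[0,1/(2H)]$, which is contained in $[0,1/u_0)$. Lemma A.1, applied to $u_1,\dots,u_n$ alone, gives

$$\mathbb P\Big(\sum_{k=1}^nE_ku_k\ge0\Big)\ge\frac{ce^{-\Lambda^*}}{1+\Lambda^*}.$$

Repeat the argument for (A.3) with this event in place of $\mathcal B$, with $W=\sum_{k=1}^nE_k$, and with $\Gamma'=\sum_s\Gamma_s$. The second factor is now $1-(1+x)^{-n}\ge nx/(1+nx)$. This gives (A.4) without the factor $S$, and (A.2) completes the proof. ∎

### A.4. Proof of Proposition 2.5

The states are $0$ and $1$, and every episode starts in state $0$.

- At step 1, action 1 pays $1/2$ and leads to state $0$. Action 2 pays nothing and leads to state $1$.
- At steps $2,\dots,H-1$, both actions preserve the state and pay nothing.
- At step $H$, the reward equals the state.

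Choosing action 1 at the first step costs regret $1/2$.

Suppose that action 2 has never been chosen at step 1. Then state $1$ has never been visited. Let $g_h$ be the value of state $1$ minus the value of state $0$ in the sampled MDP. We have $g_H=1$ and

$$g_h=(x_{h,1}-x_{h,0})\,g_{h+1},\qquad 2\le h\le H-1.$$

Here $x_{h,s}$ is the maximum or the minimum, according to the sign of $g_{h+1}$, of the two sampled probabilities of moving from $s$ to state $1$.

For $s=1$, these two probabilities are independent and symmetric about $1/2$. This is also true when samples are replaced by their mean with probability $1-\epsilon$. Their expected absolute difference is at most $1/2$, so their maximum and minimum both have means in $[1/4,3/4]$.

Condition on the later steps and on $x_{h,0}$. Convexity in $x_{h,0}\in[0,1]$ gives $\mathbb E|x_{h,1}-x_{h,0}|\le3/4$. Hence $\mathbb E|g_2|\le(3/4)^{H-2}$.

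Choosing action 2 at step 1 requires $|g_2|\ge1/2$. By Markov's inequality and a union bound, this happens within $T$ episodes with probability at most $2T(3/4)^{H-2}\le1/2$. On the complementary event, the regret is $T/2$. ∎

## B. Some Useful Inequalities

Let $z(y)$ be the natural parameter corresponding to the mean $y$. The identity

$$\mathrm{kl}(x,y')-\mathrm{kl}(x,y)-\mathrm{kl}(y,y')=(y-x)\big(z(y')-z(y)\big)$$

shows that, whenever $y$ lies between $x$ and $y'$,

$$\mathrm{kl}(x,y')\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,y').\tag{B.1}$$

**Lemma B.1** (Maximal inequality; Ménard & Garivier, 2017). *Let $\hat\mu_n$ be the average of $n$ i.i.d. observations with mean $\mu$ from a one-parameter exponential family. For real $N\ge1$ and $\gamma>0$,*

$$\mathbb P\big(\exists n\ge N:\ \hat\mu_n\le\mu,\ \mathrm{kl}(\hat\mu_n,\mu)\ge\gamma\big)\le e^{-N\gamma}.$$

*The same bound holds with $\hat\mu_n\ge\mu$.*

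**Lemma B.2.** *Let $X$ have a log-concave density, mean zero and variance $\tau^2>0$. Then $\mathbb P(X\ge0)\ge1/e$ and $\mathbb P(0\le X\le1)\ge c/(1+\tau)$.*

*Proof.* Lovász & Vempala (2007, Lemmas 5.4 and 5.5) prove the first bound and show that the density at zero is at least $1/(8\tau)$. A log-concave density has a nondecreasing hazard rate. Hence $\mathbb P(0\le X\le1)\ge e^{-1}(1-e^{-1/(8\tau)})$. ∎

**Lemma B.3.** *Let $f_h$ take values in $[0,H]$, with $f_{H+1}=0$. For a chain started at step $h_0$ with transitions $s_{h+1}\sim q_h(\cdot\mid s_h)$,*

$$\mathbb E\sum_{h=h_0}^H\mathrm{Var}_{q_h(\cdot\mid s_h)}(f_{h+1})\le2H\,\mathbb E\sum_{h=h_0}^H\big(f_h(s_h)-q_hf_{h+1}(s_h)\big)_+ .$$

*Proof.* The left side equals $\mathbb E\sum_h[f_{h+1}(s_{h+1})^2-(q_hf_{h+1}(s_h))^2]$. Shifting the first term bounds this by $\mathbb E\sum_h[f_h(s_h)^2-(q_hf_{h+1}(s_h))^2]$. Finally, $x^2-y^2\le2H(x-y)_+$ for $x,y\in[0,H]$. ∎
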